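\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\argmin}{\operatorname*{argmin}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\block}{\operatorname{Block}}
\newcommand{\norm}[1]{\lVert{#1}\rVert}
\newcommand{\ip}[2]{\langle{#1},{#2}\rangle}

\title{Clipped gradient differences adapt to any smoothness\\ at the solution for composite objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
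We give a deterministic first-order scheme for convex composite problems $\min f+\varphi$ whose rate is governed by the smoothness of $f$ at a single point. Each step uses one subgradient of $f$ and one proximity operator of $\varphi$. After $n$ steps the objective gap is at most $\omega(x_\star;CR/\sqrt n)$, up to a remainder of order $e^{-c\sqrt n}$. Here $\omega(x_\star;\cdot)$ is the modulus of smoothness of $f$ at a minimizer, and $R$ measures the initial distance to it. Only convexity is assumed. The scheme uses no line search and knows neither the modulus, nor the distance, nor a target accuracy. Up to the universal constant $C$, the leading term is optimal for every modulus. Thus a nonvanishing gradient at the optimum, which prevents AdaGrad from adapting to H\"older-smoothness, is not an intrinsic obstacle to adaptivity. The bound is also free of the logarithmic factor that parameter-free methods usually pay, even when $\varphi=0$.
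\end{abstract}

\section{Introduction}

An adaptive gradient method should exploit whatever regularity the objective has, without being told what it is. In unconstrained convex optimization this goal is well understood. AdaGrad \citep{duchi2011}, in its scalar form, attains the rate $\mathcal O(1/n)$ on Lipschitz-smooth functions \citep{levy2018} and the rate $\mathcal O(n^{-(1+\nu)/2})$ on $\nu$-H\"older-smooth ones \citep{orabona2023}. The normalized subgradient method does more. If $D=\norm{x_0-x_\star}$, then $n$ steps of length $D/\sqrt n$ produce a point $\hat x_n$ with
\begin{equation}\label{eq:shor}
f(\hat x_n)-f(x_\star)\le \max_{\norm u\le D/\sqrt n}f(x_\star+u)-f(x_\star),
\end{equation}
for \emph{every} convex $f$ \citep{shor1985,nesterov2004,grimmer2019}. This inequality refers to no function class, and it looks at $f$ only near the solution. It yields the H\"older rates, as well as rates for functions that are flatter than a quadratic or that grow exponentially. \\

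\noindent
The picture changes for the composite problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}F(x):=f(x)+\varphi(x),
\end{equation}
where $f\colon\R^d\to\R$ is convex and $\varphi\in\Gamma_0(\R^d)$. Now $\nabla f(x_\star)$ need not vanish, and the right-hand side of \eqref{eq:shor} is at least $\norm{\nabla f(x_\star)}D/\sqrt n$, however smooth $f$ is. \citet{bojovic2026a} showed that for AdaGrad this loss is real. By moving an affine term from $f$ to $\varphi$, they obtain smooth problems on which its rate is arbitrarily close to $n^{-1/2}$. They point to gradient mappings and gradient differences as better quantities to accumulate. These choices recover the H\"older rates under global smoothness assumptions, but they do not provide a counterpart of \eqref{eq:shor}; see Section~\ref{sec:discussion}. \\

\noindent
The aim of this paper is to find that counterpart. Since it should not be affected by affine terms, the natural candidate replaces the first difference in \eqref{eq:shor} by a second difference. For $x\in\R^d$ and $r\ge0$, the \emph{modulus of smoothness of $f$ at $x$} is
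\begin{equation}\label{eq:modulus}
\omega(x;r):=\max_{\norm u\le r}\frac{f(x+u)+f(x-u)}{2}-f(x).
\end{equation}
When $\varphi=0$, the value $\omega(x_\star;D/\sqrt n)$ is at most the right-hand side of \eqref{eq:shor}. The difficulty in the composite case is that the vector one would like to normalize, namely $\nabla f(x_n)-\nabla f(x_\star)$, is unknown, and that its size may change arbitrarily from one step to the next. \\

\noindent
\textbf{Contributions. }We construct a scheme that starts from a point $x_0$, a subgradient $s_0\in\partial\varphi(x_0)$ and an arbitrarily small length $\eta>0$. Each step uses one subgradient $f'(y)$ and one proximity operator. Our main result (Theorem~\ref{thm:main} and Corollary~\ref{cor:anytime}) is that the best point $\hat x_n$ found in $n$ steps satisfies
\begin{equation}\label{eq:main}
F(\hat x_n)\le F(x)+\omega\Bigl(x;\frac{CR}{\sqrt n}\Bigr)+C\,GR\,e^{-\sqrt n/60},
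\qquad R:=\max\{\eta,\norm{x-x_0}\},
\end{equation}
for every $x\in\dom\varphi$ and every $n\ge C\log^2(eR/\eta)$. Here $C$ is a universal constant and $G:=\norm{f'(x_0)+s_0}$. The result has three main features.
\begin{itemize}[leftmargin=3ex,itemsep=0pt]
\item It assumes no smoothness, no Lipschitz continuity, and no boundedness of the domain or of the iterates. For instance, the rate $\mathcal O(n^{-(1+\nu)/2})$ follows from a H\"older bound at the single point $x_\star$, and this for every $\nu\ge0$, including $\nu>1$.
\item Not knowing the distance to the solution costs an \emph{additive} $\mathcal O(\log^2(eR/\eta))$ steps, and no factor in the rate. To our knowledge this is new even for Lipschitz-continuous $f$ and $\varphi=0$.
\item The leading term is optimal for every modulus: no deterministic first-order method can guarantee less than $\omega(x_\star;D/\sqrt{n+1})$, even if it knows the modulus and $D$ (Theorem~\ref{thm:lower}).
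\end{itemize}

\noindent
\textbf{Related works. }The closest results are those of \citet{orabona2023} and \citet{dada2025}, who make normalized gradient methods independent of $D$ at the price of a logarithmic factor. The latter work allows constraints and general growth functions. It measures growth as in \eqref{eq:shor}, so its bound cannot improve on $n^{-1/2}$ when $\nabla f(x_\star)\ne0$. Optimal unconstrained methods under a quadratic upper bound at the solution are given by \citet{goujaud2022}.

For composite problems, H\"older rates are obtained by accumulating gradient differences \citep{rodomanov2024,bojovic2026b} or gradient mappings \citep{wang2026}, and by line search with a prescribed accuracy \citep{nesterov2015}. These analyses rest on global smoothness, under which acceleration is also possible. The line-search-free methods studied by \citet{oikonomidis2024} need only local H\"older continuity of the gradient, and have the rate $\mathcal O(n^{-\nu})$. Steps of controlled length that tolerate $\nabla f(x_\star)\neq0$ appear in \citet{nesterov2024} and \citet{richtarik2026}.

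Concerning the unknown distance, the nonasymptotic bounds of \citet{ivgi2023} and \citet{defazio2023} carry a logarithmic factor, and that of \citet{carmon2022} a doubly logarithmic one. \citet{defazio2023} also prove a bound without such a factor, but it is only asymptotic. With stochastic gradients a logarithmic price is unavoidable \citep{carmon2024}.

Our scheme borrows several known devices: the reuse of a past gradient as a prediction \citep{popov1980}, the aggregation of affine minorants \citep{kiwiel1983}, clipping around a running center \citep{karimireddy2021}, and multiplicative stepsize updates in place of a line search \citep{carmon2022ms}. Its outer loop is modeled on the analysis of the perceptron \citep{novikoff1962}. \\

\noindent
\textbf{Notation. }The norm $\norm{\cdot}$ is Euclidean, and no constant depends on $d$. We write $\Gamma_0(\R^d)$ for the proper, convex, lower semicontinuous functions on $\R^d$, and $t_+:=\max\{t,0\}$. For $\gamma>0$,
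\[
\prox_{\gamma\varphi}(v):=\argmin_{y}\Bigl\{\varphi(y)+\frac{1}{2\gamma}\norm{y-v}^2\Bigr\}.
\]
This map is nonexpansive, and $y=\prox_{\gamma\varphi}(v)$ if and only if $(v-y)/\gamma\in\partial\varphi(y)$. We denote by $f'(y)$ an arbitrary subgradient of $f$ at $y$, and we set $\ell_y(x):=f(y)+\ip{f'(y)}{x-y}$, so that $\ell_y\le f$. When $F$ has a minimizer $x_\star$, we put $F_\star:=F(x_\star)$. The function $\omega(x;\cdot)$ is convex, nondecreasing and zero at the origin.

\section{An adaptive scheme for composite problems}\label{sec:scheme}

The construction rests on the following observation. If two affine minorants of $f$ have different slopes, they cannot both be nearly tight at a point where $f$ is smooth. The resulting margin involves only the difference of the slopes.

\begin{lemma}[Margin from two minorants]\label{lem:margin}
Let $\ell$ and $\tilde\ell$ be affine minorants of $f$, with slopes $h$ and $\tilde h$, and let $\theta\in[0,1/2]$. Then
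\[
(\forall\,x\in\R^d)(\forall\,r\ge0)\qquad
(1-\theta)\ell(x)+\theta\tilde\ell(x)\le f(x)+\omega(x;r)-\theta r\norm{\tilde h-h}.
\]
\end{lemma}

\begin{proof}
Choose $u$ with $\norm u=r$ and $\ip{\tilde h-h}{u}=r\norm{\tilde h-h}$. Then
\[
\ell(x)+\tilde\ell(x)+r\norm{\tilde h-h}=\ell(x-u)+\tilde\ell(x+u)\le 2f(x)+2\omega(x;r).
\]
Multiply by $\theta$, add $(1-2\theta)\ell(x)\le(1-2\theta)f(x)$, and use $2\theta\le1$.
\end{proof}

We first show the lemma at work in an idealized setting, where the right step length is known and $\varphi$ plus a linear function can be minimized over a ball. The next proposition is not needed for the main theorem, but it has a small constant and no remainder.

\begin{proposition}[Steps of known length]\label{prop:ball}
Let $x_0\in\dom\varphi$ and $\rho>0$. Denote by $B_k$ the closed ball of center $x_k$ and radius $\rho$, and let
\[
y_k\in\argmin_{y\in B_k}\bigl\{\ip{f'(x_k)}{y}+\varphi(y)\bigr\},\qquad
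x_{k+1}\in\argmin_{y\in B_k}\bigl\{\tfrac12\ip{f'(x_k)+f'(y_k)}{y}+\varphi(y)\bigr\}.
\]
Then, for every $n\ge1$ and every $x\in\dom\varphi$ with $\norm{x-x_0}\le\rho\sqrt n$,
\[
\min_{0\le k<n}F(y_k)\le F(x)+\omega(x;3\rho).
\]
\end{proposition}

\begin{proof}
Suppose that $F(y_k)>F(x)+\omega(x;3\rho)$ for every $k<n$, and fix such a $k$. Set $\Delta:=\norm{f'(y_k)-f'(x_k)}$ and $\Lambda:=(\ell_{x_k}+\ell_{y_k})/2+\varphi$. Lemma~\ref{lem:margin} with $\theta=1/2$ gives
\[
\Lambda(x)<F(y_k)-\tfrac32\rho\Delta.
\]
The affine function $\ell_{y_k}-\ell_{x_k}$ is $\Delta$-Lipschitz and nonpositive at $x_k$, so its value $\delta$ at $y_k$ is at most $\rho\Delta$. For $y\in B_k$, the definition of $y_k$ gives $\ell_{x_k}(y)+\varphi(y)\ge F(y_k)-\delta$, while $\ell_{y_k}(y)-\ell_{x_k}(y)\ge\delta-2\rho\Delta$. Hence
\[
(\forall\,y\in B_k)\qquad \Lambda(y)\ge F(y_k)-\tfrac12\delta-\rho\Delta\ge F(y_k)-\tfrac32\rho\Delta>\Lambda(x).
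\]
Since $x_{k+1}$ minimizes the convex function $\Lambda$ on $B_k$, we have $x\ne x_{k+1}$ and the segment $\left]x_{k+1},x\right]$ does not meet $B_k$. It follows that $\norm{x_{k+1}-x_k}=\rho$ and $\ip{x_{k+1}-x_k}{x-x_{k+1}}\ge0$. Therefore
\[
\norm{x_k-x}^2\ge\norm{x_{k+1}-x}^2+\rho^2.
\]
Summing over $k<n$ and using $x_n\ne x$, we get $\norm{x_0-x}^2>n\rho^2$, a contradiction.
\end{proof}

We now remove both idealizations. Fix $x_0$ and $s_0\in\partial\varphi(x_0)$; one evaluation of the proximity operator provides such a pair. Set $G:=\norm{f'(x_0)+s_0}$. If $G=0$ then $x_0$ is a minimizer, so we assume $G>0$. \\

\noindent
\textbf{The inner loop. }Given $z\in\R^d$, $\rho>0$ and an integer $m\ge2$, set
\[
z_1:=z,\qquad h_0:=f'(x_0),\qquad \gamma_1:=\frac{\rho^2}{G\,(\rho+\norm{z-x_0})}.
\]
For $k=1,\dots,m$, perform the \emph{step}
\begin{equation}\label{eq:inner}
\begin{aligned}
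y_k&:=\prox_{\gamma_k\varphi}(z_k-\gamma_kh_{k-1}),\qquad \Delta_k:=\gamma_k\bigl(f'(y_k)-h_{k-1}\bigr),\\[0.3em]
(e_k,\gamma_{k+1})&:=
\begin{cases}
\bigl(\Delta_k,\ \tfrac98\gamma_k\bigr), & \norm{\Delta_k}\le\rho,\\[0.3em]
\bigl(\tfrac{\rho}{2\norm{\Delta_k}}\Delta_k,\ \tfrac14\gamma_k\bigr), & \norm{\Delta_k}>\rho,
\end{cases}\\[0.3em]
h_k&:=h_{k-1}+e_k/\gamma_k,\qquad z_{k+1}:=z_k-\tfrac14(z_k-y_k+e_k).
\end{aligned}
\end{equation}
The output is $\block(z,\rho,m):=z_{m+1}$. We call step $k$ \emph{clipped} if $\norm{\Delta_k}>\rho$. The vector $h_{k-1}$ predicts the next subgradient. The stepsize grows when the prediction is accurate. Otherwise it shrinks, and only a clipped part of the prediction error is used. \\

\noindent
\textbf{The outer loop. }Given $\eta>0$ and $m\ge2$, set $\xi_1:=0\in\R^d$, $\beta_1:=1$ and $\eta_1:=\eta$. For $t=1,\dots,m$, perform the \emph{round}
\begin{equation}\label{eq:outer}
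\begin{aligned}
\tau_t&:=\frac{\eta_t}{\beta_t}, &\bar z_t&:=x_0+\tau_t\xi_t,\\
v_t&:=\frac{\bar z_t-\block(\bar z_t,\tau_t/\sqrt m,m)}{\tau_t},\qquad
&b_t&:=\frac{2\ip{v_t}{\xi_t}-\norm{v_t}^2+3}{2\beta_t}.
\end{aligned}
\end{equation}
If $b_t<-\norm{v_t}$, the round is \emph{doubling}, and we set $\eta_{t+1}:=2\eta_t$ and $a_t:=0$. Otherwise it is \emph{ordinary}, and we set $\eta_{t+1}:=\eta_t$ and $a_t:=1/\max\{3,b_t\}$. In both cases,
\begin{equation}\label{eq:update}
\xi_{t+1}:=\xi_t-a_tv_t,\qquad \beta_{t+1}:=\max\{1,\beta_t+a_tb_t\}.
\end{equation}
The scheme makes $m^2$ steps in total. It returns a point $\hat x$ with the smallest value of $F$ among $x_0$ and the points $y_k$ of all the rounds. Function values are used only for this selection.

\begin{remark}[Invariance]
Move a linear term $\ip{a}{\cdot}$ from $f$ to $\varphi$, and replace $f'$ by $f'-a$ and $s_0$ by $s_0+a$. Then $h_k$ becomes $h_k-a$, while $G$, $\omega$, the stepsizes and the iterates are unchanged. The mechanism that \citet{bojovic2026a} use against AdaGrad therefore has no effect on the scheme.
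\end{remark}

\section{Analysis of the upper bound}\label{sec:upper}

We begin with the inner loop. Each clipped step earns a margin through Lemma~\ref{lem:margin}. If few steps are clipped, the stepsize becomes exponentially large instead. The following lemma covers both cases.

\begin{lemma}[Progress of one block]\label{lem:block}
Let $z^+=\block(z,\rho,m)$ and $U\le\min\{F(x_0),F(y_1),\dots,F(y_m)\}$. Let $x\in\dom\varphi$ and $r>0$ be such that
\begin{equation}\label{eq:excess}
E:=U-F(x)-\omega(x;r)\ \ge\ m\,e^{-m/24}\,Gr\Bigl(1+\frac{\norm{z-x_0}}{\rho}\Bigr).
\end{equation}
Then
\begin{equation}\label{eq:block}
\frac{m r\rho}{40}\le 2\norm{z-x}^2-2\norm{z^+-x}^2+6m\rho^2.
\end{equation}
\end{lemma}

\begin{proof}
\emph{The models.} Set $\theta_k:=\rho/(2\norm{\Delta_k})<1/2$ and $\chi_k:=1$ if step $k$ is clipped, and set $\theta_k:=1$ and $\chi_k:=0$ otherwise. Define
\[
l_0:=\ell_{x_0},\qquad l_k:=(1-\theta_k)l_{k-1}+\theta_k\ell_{y_k},\qquad \Lambda_k:=l_k+\varphi.
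\]
By induction, $l_k$ is an affine minorant of $f$ with slope $h_k$. At a clipped step we have $\theta_k\norm{f'(y_k)-h_{k-1}}=\rho/(2\gamma_k)$. Using Lemma~\ref{lem:margin} at these steps, and $l_k\le f$ at the others, we get
\begin{equation}\label{eq:model-upper}
\Lambda_k(x)\le F(x)+\omega(x;r)-\chi_k\frac{r\rho}{2\gamma_k}.
\end{equation}
Next, put
\[
s_k:=\frac{z_k-y_k}{\gamma_k}-h_{k-1},\qquad w_k:=z_k-y_k+e_k,\qquad \delta_k:=\gamma_k\bigl(U-\Lambda_k(y_k)\bigr)_+.
\]
Then $s_k\in\partial\varphi(y_k)$ and $w_k/\gamma_k=h_k+s_k\in\partial\Lambda_k(y_k)$. Hence
\begin{equation}\label{eq:model-lower}
(\forall\,y\in\dom\varphi)\qquad \gamma_k\bigl(U-\Lambda_k(y)\bigr)\le\delta_k+\ip{w_k}{y_k-y}.
\end{equation}
Since $z_{k+1}=z_k-w_k/4$, we have
\[
\ip{w_k}{z_k-x}=2\norm{z_k-x}^2-2\norm{z_{k+1}-x}^2+\tfrac18\norm{w_k}^2.
\]
Moreover, $y_k=z_k-w_k+e_k$ and $\norm{e_k}\le\rho$. Combining \eqref{eq:model-upper} with \eqref{eq:model-lower} at $y=x$ therefore gives
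\begin{equation}\label{eq:one-step}
\gamma_kE+\chi_k\frac{r\rho}{2}\le 2\norm{z_k-x}^2-2\norm{z_{k+1}-x}^2-\tfrac78\norm{w_k}^2+\rho\norm{w_k}+\delta_k.
\end{equation}

\emph{The errors $\delta_k$.} We have $\Lambda_k(y_k)=\theta_kF(y_k)+(1-\theta_k)\Lambda_{k-1}(y_k)$ and $F(y_k)\ge U$. Thus $\delta_k=0$ if step $k$ is not clipped, and in all cases
\begin{equation}\label{eq:deficit}
\delta_k\le\gamma_k\bigl(U-\Lambda_{k-1}(y_k)\bigr)_+.
\end{equation}
Consider first $k=1$. Since $x_0=\prox_{\gamma_1\varphi}(x_0+\gamma_1s_0)$ and $\gamma_1G\le\rho$, nonexpansiveness gives
\[
\norm{y_1-x_0}\le\norm{z-x_0-\gamma_1(h_0+s_0)}\le\norm{z-x_0}+\rho.
\]
Also, $\Lambda_0(y_1)\ge F(x_0)-G\norm{y_1-x_0}$. By \eqref{eq:deficit} and the choice of $\gamma_1$, we obtain $\delta_1\le\rho^2$.

Now let $1\le k<m$ and $q_k:=\gamma_{k+1}/\gamma_k\in\{9/8,1/4\}$. We have $y_k=\prox_{\gamma_{k+1}\varphi}(y_k+\gamma_{k+1}s_k)$ and $z_{k+1}-y_k=\frac34w_k-e_k$. Hence
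\[
\norm{y_{k+1}-y_k}\le\norm{z_{k+1}-y_k-\gamma_{k+1}(h_k+s_k)}\le\bigl\lvert\tfrac34-q_k\bigr\rvert\,\norm{w_k}+\rho.
\]
By \eqref{eq:deficit} and \eqref{eq:model-lower} at $y=y_{k+1}$,
\[
\delta_{k+1}\le q_k\delta_k+q_k\norm{w_k}\,\norm{y_{k+1}-y_k}
\le\tfrac14\delta_k+\tfrac{27}{64}\norm{w_k}^2+\tfrac98\rho\norm{w_k}.
\]
In the last inequality we used that $\delta_k=0$ whenever $q_k=9/8$. Summing over $k$ yields
\[
\sum_{k=1}^m\delta_k\le\tfrac43\rho^2+\sum_{k=1}^m\Bigl(\tfrac9{16}\norm{w_k}^2+\tfrac32\rho\norm{w_k}\Bigr).
\]

\emph{Conclusion.} Let $N$ be the number of clipped steps. We sum \eqref{eq:one-step} and insert the last bound. Since $-\frac5{16}\norm{w_k}^2+\frac52\rho\norm{w_k}\le5\rho^2$ and $m\ge2$, we get
\begin{equation}\label{eq:summed}
E\sum_{k=1}^m\gamma_k+\frac{Nr\rho}{2}\le2\norm{z-x}^2-2\norm{z^+-x}^2+6m\rho^2.
\end{equation}
If $N\ge m/20$, then \eqref{eq:block} follows because $E\ge0$. If $N<m/20$, then
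\[
\gamma_m\ge\tfrac89\gamma_{m+1}=\tfrac89\bigl(\tfrac98\bigr)^{m-N}4^{-N}\gamma_1\ge\tfrac89e^{m/24}\gamma_1,
\]
since $\frac{19}{20}\log\frac98-\frac1{20}\log4>0.0425>\frac1{24}$. By \eqref{eq:excess} and the choice of $\gamma_1$, we have $\gamma_mE\ge\frac89mr\rho$, and \eqref{eq:block} follows from \eqref{eq:summed} again.
\end{proof}

We turn to the outer loop. As in the perceptron, the vector $(\xi_t,\beta_t)$ grows at most like the square root of the number of updates, while the total weight of the updates grows linearly. A doubling round leaves this vector unchanged, so no progress is lost when the distance estimate $\eta_t$ is corrected. This is why no logarithmic factor will appear.

\begin{lemma}[Growth of the outer variables]\label{lem:outer}
Let $T$ be the number of ordinary rounds. Then
\[
(\forall\,t\in\{1,\dots,m+1\})\qquad\norm{\xi_t}^2+\beta_t^2\le2T+1.
\]
Moreover, if $T\ge13$, then $\sum_{t=1}^ma_t\ge T/12$.
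\end{lemma}

\begin{proof}
Set $Q_t:=\norm{\xi_t}^2+\beta_t^2$ and $\sigma_t:=(-a_tb_t)_+$. In a doubling round, $Q_{t+1}=Q_t$ and $\sigma_t=0$. In an ordinary round, the definition of $b_t$ gives
\[
\norm{\xi_t-a_tv_t}^2+(\beta_t+a_tb_t)^2=Q_t+3a_t-a_t(1-a_t)\norm{v_t}^2+a_t^2b_t^2.
\]
If $b_t\ge0$, then $\beta_{t+1}=\beta_t+a_tb_t$, $a_t\le1/3$ and $a_tb_t\le1$, so that $Q_{t+1}\le Q_t+2$. If $b_t<0$, then $a_t=1/3$, $\lvert b_t\rvert\le\norm{v_t}$ and $\beta_{t+1}^2\le1+(\beta_t+a_tb_t)^2$, so that
\[
Q_{t+1}\le Q_t+2-\tfrac29b_t^2+\tfrac19b_t^2=Q_t+2-\sigma_t^2.
\]
Since $Q_1=1$, the first claim follows, together with
\begin{equation}\label{eq:energy}
\beta_{m+1}^2+\sum_{t=1}^m\sigma_t^2\le2T+1.
\end{equation}
Let $T_1$ be the number of ordinary rounds with $b_t\le3$. In these rounds $a_t=1/3$, and they are the only ones in which $\sigma_t$ can be nonzero. In the other $T-T_1$ ordinary rounds, $a_tb_t=1$. Since $\beta_{t+1}\ge\beta_t+a_tb_t$, the Cauchy--Schwarz inequality and \eqref{eq:energy} give
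\[
1+T-T_1\le\beta_{m+1}+\sum_{t=1}^m\sigma_t\le\sqrt{(T_1+1)(2T+1)}.
\]
If $T_1\le T/4$, this implies $(1+3T/4)^2\le(T/4+1)(2T+1)$, that is, $T\le12$. Hence, for $T\ge13$, we have $T_1>T/4$ and $\sum_ta_t\ge T_1/3\ge T/12$.
\end{proof}

\begin{theorem}[Upper bound]\label{thm:main}
Let $f\colon\R^d\to\R$ be convex, let $\varphi\in\Gamma_0(\R^d)$, and let $\hat x$ be the output of the scheme \eqref{eq:inner}--\eqref{eq:update} after its $m^2$ steps. Let $x\in\dom\varphi$, set $R:=\max\{\eta,\norm{x-x_0}\}$, and suppose that $m\ge26+2\log_2(R/\eta)$. Then, with $C_0:=10^4$,
\[
F(\hat x)\le F(x)+\omega\Bigl(x;\frac{C_0R}{m}\Bigr)+2C_0\,GR\,m\,e^{-m/24}.
\]
\end{theorem}

\begin{proof}
Set $r:=C_0R/m$ and $U:=F(\hat x)$. Suppose by contradiction that
\[
U-F(x)-\omega(x;r)>2m^2e^{-m/24}Gr.
\]
Round $t$ calls the inner loop with $z=\bar z_t$ and $\rho=\tau_t/\sqrt m$. By Lemma~\ref{lem:outer} and $\beta_t\ge1$, we have $\norm{\xi_t}^2\le2m$, and thus
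\[
1+\frac{\norm{\bar z_t-x_0}}{\rho}=1+\sqrt m\,\norm{\xi_t}\le2m.
\]
So \eqref{eq:excess} holds in every round. Since $z^+=\bar z_t-\tau_tv_t$, Lemma~\ref{lem:block} gives
\[
\frac{\sqrt m\,r\tau_t}{40}\le4\tau_t\ip{v_t}{\bar z_t-x}-2\tau_t^2\norm{v_t}^2+6\tau_t^2.
\]
We divide by $4\tau_t$ and use $\bar z_t=x_0+\tau_t\xi_t$ and $\tau_t\beta_t=\eta_t$. The result is
\begin{equation}\label{eq:cut}
(\forall\,t\in\{1,\dots,m\})\qquad \mu\le\eta_tb_t-\ip{v_t}{x-x_0},
\qquad\text{where }\ \mu:=\frac{\sqrt m\,r}{160}=\frac{62.5\,R}{\sqrt m}.
\end{equation}

In a doubling round, \eqref{eq:cut} gives $0<\mu<\norm{v_t}(R-\eta_t)$, and hence $\eta_t<R$. Consequently, $\eta_{m+1}\le2R$, and there are at most $1+\log_2(R/\eta)\le m/2$ doubling rounds. The number $T$ of ordinary rounds therefore satisfies $T\ge m/2\ge13$.

We now multiply \eqref{eq:cut} by $a_t$ and sum over $t$. By \eqref{eq:update} and the monotonicity of $\eta_t$,
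\[
\eta_ta_tb_t\le\eta_t(\beta_{t+1}-\beta_t)\le\eta_{t+1}\beta_{t+1}-\eta_t\beta_t,
\qquad\text{and}\qquad -\sum_{t=1}^ma_tv_t=\xi_{m+1}.
\]
Using both parts of Lemma~\ref{lem:outer}, we obtain
\[
\frac{\mu T}{12}\le\eta_{m+1}\beta_{m+1}+\ip{\xi_{m+1}}{x-x_0}
\le R\bigl(2\beta_{m+1}+\norm{\xi_{m+1}}\bigr)\le R\sqrt{5(2T+1)}.
\]
The function $T\mapsto\sqrt{2T+1}/T$ is decreasing, $T\ge m/2$ and $m\ge26$. Therefore
\[
\mu\le24\sqrt5\,R\,\frac{\sqrt{m+1}}{m}<\frac{55\,R}{\sqrt m},
\]
which contradicts the value of $\mu$.
\end{proof}

\begin{corollary}[No prescribed horizon]\label{cor:anytime}
Run the scheme successively with $m=2,4,8,\dots$, always from $(x_0,s_0,\eta)$, and let $\hat x_n$ be the best point found in the first $n$ steps. There is a universal constant $C$ such that \eqref{eq:main} holds for every $x\in\dom\varphi$ and every $n\ge C\log^2(eR/\eta)$.
\end{corollary}

\begin{proof}
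Let $n\ge4$, and let $m$ be the parameter of the last completed run. Then $m^2\le n<16m^2/3$, so that $0.43\sqrt n\le m\le\sqrt n$. For $C$ large enough, the assumption on $n$ implies $m\ge26+2\log_2(R/\eta)$. The claim follows from Theorem~\ref{thm:main}, since $\omega(x;\cdot)$ is nondecreasing and $0.43/24>1/60$.
\end{proof}

The same sequence $(\hat x_n)$ therefore enjoys all of the following rates.

\begin{corollary}[Rates for particular moduli]\label{cor:rates}
Let $x_\star$ minimize $F$, set $R:=\max\{\eta,\norm{x_\star-x_0}\}$ and $\varepsilon_n:=CGRe^{-\sqrt n/60}$, and let $n\ge C\log^2(eR/\eta)$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=5ex]
\item Suppose that $f(x_\star+u)\le f(x_\star)+\ip{g}{u}+L\norm u^{1+\nu}$ whenever $\norm u\le r_0$, for some $g\in\R^d$, $\nu\ge0$ and $L,r_0>0$. If $n\ge(CR/r_0)^2$, then
\[
F(\hat x_n)-F_\star\le L\,(CR)^{1+\nu}\,n^{-\frac{1+\nu}{2}}+\varepsilon_n.
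\]
\item Suppose that $\varphi=0$ and $f$ is $L$-Lipschitz-continuous. Then $F(\hat x_n)-F_\star\le C'LR/\sqrt n$ for a universal constant $C'$.
\item Suppose that $f$ is of class $C^2$ and $\norm{\nabla^2f}\le L_0+L_1\norm{\nabla f}$ on $\R^d$. If $n\ge(CL_1R)^2$, then
\[
F(\hat x_n)-F_\star\le2\bigl(L_0+L_1\norm{\nabla f(x_\star)}\bigr)\frac{C^2R^2}{n}+\varepsilon_n.
\]
\item Suppose that $f(x)=\frac1M\sum_{i=1}^M\lvert\ip{g_i}{x}-c_i\rvert$ with $\norm{g_i}\le1$. Assume that, for every $t\ge0$, at most a fraction $\alpha+\kappa t$ of the residuals $\lvert\ip{g_i}{x_\star}-c_i\rvert$ lie in $[0,t]$. Then
\[
F(\hat x_n)-F_\star\le\frac{\alpha\,CR}{\sqrt n}+\frac{\kappa\,C^2R^2}{2n}+\varepsilon_n.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
By Corollary~\ref{cor:anytime}, it suffices to bound $\omega(x_\star;r)$. In (i), the linear terms cancel and $\omega(x_\star;r)\le Lr^{1+\nu}$ for $r\le r_0$. In (ii), we have $\omega(x_\star;r)\le Lr$ and $G\le L$.

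In (iii), set $L_\star:=L_0+L_1\norm{\nabla f(x_\star)}$. Gr\"onwall's inequality along a segment gives $\norm{\nabla^2f(x_\star+u)}\le L_\star e^{L_1\norm u}$. Hence $\omega(x_\star;r)\le\frac e2L_\star r^2$ whenever $L_1r\le1$.

In (iv), the identity $\frac12(\lvert a+w\rvert+\lvert a-w\rvert)-\lvert a\rvert=(\lvert w\rvert-\lvert a\rvert)_+$ gives
\[
\omega(x_\star;r)\le\frac1M\sum_{i=1}^M\bigl(r-\lvert\ip{g_i}{x_\star}-c_i\rvert\bigr)_+\le\int_0^r(\alpha+\kappa t)\,dt. \qedhere
\]
\end{proof}

\begin{remark}[Losses with a restricted domain]
The results extend to $f\in\Gamma_0(\R^d)$, which covers logarithmic and log-determinant losses. Assume that $x_0\in\operatorname{int}\dom f$ and that, when $y_k\notin\operatorname{int}\dom f$, the oracle returns a unit vector $u_k$ with $\ip{u_k}{\cdot-y_k}\le0$ on $\dom f$. Treat such a step as clipped, with $e_k:=\rho u_k/2$, and in the proof of Lemma~\ref{lem:block} set $l_k:=l_{k-1}+\ip{e_k}{\cdot-y_k}/\gamma_k$. This is a minorant of $f$ with slope $h_k$, and \eqref{eq:deficit} holds because $\Lambda_k(y_k)=\Lambda_{k-1}(y_k)$. If $F(x)$ and $\omega(x;r)$ are finite, then $x+ru_k\in\dom f$, so $\ip{u_k}{x-y_k}\le-r$ and \eqref{eq:model-upper} holds too. The rest of the proof is unchanged.
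\end{remark}

\section{Analysis of the lower bound}\label{sec:lower}

The leading term in \eqref{eq:main} cannot be improved for any modulus, apart from the constant. To see this we compose the modulus with the classical hard function of \citet{nemirovski1983}, and use their resisting oracle argument.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\psi\colon\left[0,+\infty\right[\to\left[0,+\infty\right[$ be convex and nondecreasing, with $\psi(0)=0$. Let $D>0$, $n\ge1$, $d\ge2n+2$, $x_0=0$ and $\varphi=0$. Consider a deterministic algorithm that evaluates $(f,f')$ at $n$ points and returns a point $\hat x$. Then there exist a convex $f\colon\R^d\to\R$, a choice of subgradients $f'$ and a minimizer $x_\star$ such that $\norm{x_\star-x_0}=D$, $\omega(x_\star;\cdot)=\psi$ and
\[
F(\hat x)-F_\star\ge\psi\Bigl(\frac{D}{\sqrt{n+1}}\Bigr).
\]
\end{theorem}

\begin{proof}
Set $r:=D/\sqrt{n+1}$. For orthonormal vectors $u_1,\dots,u_{n+1}$, define
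\[
M(x):=\max_{1\le j\le n+1}\lvert\ip{u_j}{x}+r\rvert,\qquad f:=\psi\circ M,\qquad x_\star:=-r\sum_{j=1}^{n+1}u_j.
\]
Then $f$ is convex, $\norm{x_\star}=D$ and $f(x_\star+u)=\psi(\max_j\lvert\ip{u_j}{u}\rvert)$. Thus $x_\star$ is a minimizer, $F_\star=0$ and $\omega(x_\star;\cdot)=\psi$. We choose the subgradient
\[
f'(x):=\psi'_+(M(x))\,\operatorname{sign}(\ip{u_j}{x}+r)\,u_j,
\]
where $\psi'_+$ is the right derivative and $j$ is the smallest index attaining $M(x)$.

Denote the queries by $y_1,\dots,y_n$ and set $y_{n+1}:=\hat x$. Once $y_k$ is known, choose a unit vector $u_k$ orthogonal to $y_1,\dots,y_k$ and to $u_1,\dots,u_{k-1}$. This is possible because $d\ge2n+2$. In $M(y_k)$, all the terms with $j\ge k$ equal $r$. Hence $f(y_k)$ and $f'(y_k)$ depend only on $u_1,\dots,u_k$, and the construction is consistent. Finally, $M(\hat x)\ge\lvert\ip{u_{n+1}}{\hat x}+r\rvert=r$.
\end{proof}

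In particular, the rate $n^{-(1+\nu)/2}$ is the minimax rate when H\"older-smoothness is assumed only at the solution. Acceleration requires information about $f$ at other points.

\section{Discussion: is accumulation enough?}\label{sec:discussion}

\citet{bojovic2026a} ask which quantity should be accumulated in the stepsize. Their own examples show that no choice gives the bound \eqref{eq:main} for the plain proximal gradient iteration. In these examples $\varphi$ is affine and $F(x)=c\lvert x\rvert^p/p$ on $[-1,1]$, and those that defeat the H\"older rates have $p>4$. Whatever is accumulated, the stepsizes $\gamma_n$ are nonincreasing. Suppose that $x_0\in\left]0,1\right]$ and $c\gamma_0\le1/2$. Then
\[
x_{n+1}=x_n\bigl(1-c\gamma_nx_n^{p-2}\bigr).
\]
As in their argument, the mean value theorem gives
\[
x_{n+1}^{2-p}-x_n^{2-p}\le(p-2)2^{p-1}c\gamma_n\le(p-2)2^{p-2}.
\]
Hence $F(x_n)-F_\star\ge\kappa\,n^{-p/(p-2)}$ for some $\kappa>0$ and every $n\ge1$. On the other hand, $\omega(0;r)\le cr^p/p$, so Corollary~\ref{cor:rates}(i) gives the rate $\mathcal O(n^{-p/2})$. As $p$ grows, the exponent tends to $1/2$ for AdaGrad, to at most $1$ for any accumulation rule, and to $+\infty$ for the present scheme. \\

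\noindent
Gradient differences remain the right quantity to observe, since they are what creates the margin in Lemma~\ref{lem:margin}. What changes is how they are used. The stepsize in \eqref{eq:inner} records only whether each difference exceeded the current threshold. A very large gradient met far from the solution thus divides the stepsize by four and no more, and the stepsize recovers when the iterates reach a flatter region. \\

\noindent
The result has limitations. The constant $C_0$ is large, we have not tried to optimize it, and we make no claim about practical performance. Proposition~\ref{prop:ball} and Theorem~\ref{thm:lower} show that, when $D$ is known and only subgradient evaluations are counted, the best constant lies asymptotically between $1$ and $3\sqrt2$. The analysis also requires exact subgradients. Finally, if $f$ is globally H\"older-smooth, accelerated methods have better worst-case rates. We do not know whether the outer loop can remove their dependence on the distance or on the target accuracy at a similar additive cost.

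\section{Conclusion}

We have shown that the guarantee \eqref{eq:shor} of the normalized subgradient method extends to all convex composite problems, once the growth of $f$ is replaced by its modulus of smoothness at the solution. A single scheme, with one subgradient and one proximal step per iteration, attains this guarantee up to a universal constant in the radius and a rapidly vanishing remainder. It needs no knowledge of the problem and pays no logarithmic factor, and its leading term is optimal for every modulus. The failure of AdaGrad on composite objectives is therefore due to its stepsize rule: in this measure of complexity, composite problems are no harder than unconstrained ones.

\end{document}
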